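# Testing Single Peakedness with Nearly Linearly Many Comparisons: Random versus Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Nath, and Shakya ask how many comparison queries to randomly sampled agents are needed to test whether a profile over $m$ alternatives is close to a preferential domain. When the competing possibility is a uniformly random profile, the cost is independent of $m$, whether the outliers are random or arbitrary. We ask whether the nature of the outliers matters when the competing possibility is an *arbitrary* far profile. For the single peaked domain, it changes the exponent. With any constant fraction of random outliers, $O(m\log^2m)$ comparisons suffice. With any positive constant fraction of arbitrary outliers, $\Omega(m^{5/4})$ are necessary, however wide the gap between the two possibilities. If the gap exceeds a factor of two, $\tilde O(m^{11/6})$ suffice. For random outliers we also determine, up to a factor of $\log^2m$, the whole trade-off between agents and comparisons. In particular, $\Theta(\sqrt m)$ agents are necessary and sufficient.

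## 1 Introduction

| Possibility 1 | Possibility 2 | Sample complexity |
|---|---|---|
| single peaked | $\varepsilon'$-far | $O(m\log^2m)$ and $\Omega(m)$ [Theorems 1, 4] |
| at most $\varepsilon n$ random outliers | $\varepsilon'$-far | $O(m\log^2m)$ and $\Omega(m)$ [Theorems 2, 4] |
| the same, using $O(m/s)$ agents, $1\le s\le\sqrt m$ | $\varepsilon'$-far | $O(sm\log^2m)$ and $\Omega(sm)$ [Theorems 2, 4] |
| at most $\varepsilon n$ arbitrary outliers | $\varepsilon'$-far | $\Omega(m^{5/4})$ [Theorem 5]; $\tilde O(m^{11/6})$ if $\varepsilon'>2\varepsilon$ [Theorem 6] |

*Table 1: Results for the single peaked domain. The error probability and $0<\varepsilon<\varepsilon'<1$ are fixed.*

A planner who intends to use the median rule would like to know first whether most of the electorate is single peaked. Dey, Nath, and Shakya [8] model this as a testing problem in which agents are sampled and asked to compare pairs of alternatives.

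Their problems involve two choices. The outliers of a close profile are either random or arbitrary, and the far profile is either random or arbitrary. They study three of the four combinations. The remaining one, random outliers versus an arbitrary profile, suits a planner who wants to forgive respondents who answer at random, but who must not be misled by any badly structured electorate.

The only tester in [8] that covers this combination uses $O(2^mm^2\log^2m)$ comparisons. A standard argument does better: sort the preferences of $O(m\log m)$ agents and take a union bound over the $m!$ axes. We treat this $O(m^2\log^2m)$ tester as the *baseline*. It learns a good axis, and it makes no use of the randomness of the outliers.

**Example 1.** Suppose all agents share one ranking, except that each agent rearranges one of about $m/3$ disjoint consecutive triples in one of two incompatible ways. The profile can be far from single peaked. Yet $o(\sqrt m)$ sampled agents will probably have changed different triples, and will then be single peaked. So a tester with nearly linear sample complexity must interview many agents and ask most of them very little.

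### 1.1 Our Contribution

(i) We give a tester for the fourth combination whose cost is that of sorting $O(\log m)$ preferences. We determine how the cost grows when fewer agents are available (Theorems 1, 2, and 4).

(ii) For every normal domain that excludes some profile, we show that tolerating random outliers costs only logarithmically many extra comparisons per agent, provided $m$ and $n$ are large enough (Theorem 3).

(iii) We show that no such reduction exists for arbitrary outliers. Even distinguishing a profile with 1% outliers from one that needs 99% of its preferences deleted takes $\Omega(m^{5/4})$ comparisons (Theorem 5). The cost is nevertheless subquadratic whenever $\varepsilon'>2\varepsilon$ (Theorem 6).

The main structural step is Lemma 2. It sorts the conflicts between agents into fewer than $2m$ classes. Each class is dense and can be observed on one interval of alternatives, and these intervals have total length $O(m\log m)$.

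### 1.2 Related Work

The closest work is [8], whose model we use. Conitzer [7] elicits a single peaked preference with $O(m)$ comparisons, given the axis or another agent's preference. Kraiczy and Elkind [14] learn the axis from random votes that are promised to be single peaked. Elkind and Lackner [10] approximate deletion distances when the whole profile is given. The axes of a single peaked profile are known to differ only by reversals of common top segments (Doignon and Falmagne [9]; see also [11]). Our Lemma 1 is a local form of this fact.

The huge object model of Goldreich and Ron [13] also charges for queries into samples. Its distance makes a small change in every sample negligible, whereas here one misplaced alternative makes an outlier.

We borrow several techniques. The random budgets in Algorithm 1 are a form of Levin's work investment strategy [12]. Theorem 5 hides a few decisive entries among many dummy ones and couples two exploration forests, following the approach of Behnezhad, Roghani, and Rubinstein [5] to matching. It also uses the pseudo edges of Azarmehr et al. [2]. Theorem 6 uses the sparsifying effect of random greedy independent sets [1, 6], their relation to vertex cover [15], and an algorithm of Behnezhad [4].

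## 2 Preliminaries and Problem Formulation

A *preference* is a linear order on $m\ge3$ alternatives, and a *profile* lists the preferences of $n$ agents. An *axis* arranges the alternatives from left to right. A preference is *single peaked* on an axis if it has no *valley*, that is, no alternative lying between two better ones. Equivalently, each of its top segments is contiguous on the axis. A profile is single peaked if one axis serves all its agents.

A *domain* $\mathcal D$ is a collection of sets of preferences. A profile belongs to $\mathcal D$ if one of these sets contains all its preferences. The domain is *normal* if membership survives the deletion of alternatives. Its *content* $\mathrm{con}_{\mathcal D}(k)$ is the largest fraction of the $k!$ orders of $k$ alternatives that can occur in one of its profiles.

The *preference-distance* of a profile is the least number of agents whose deletion puts it in $\mathcal D$. The profile is *$\varepsilon$-far* if this number is at least $\varepsilon n$. Unless stated otherwise, $\mathcal D$ is the single peaked domain.

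> **Problem 1 (Random Outliers vs Arbitrary Profile Test).** Let $0\le\varepsilon<\varepsilon'<1$. With error probability at most $\delta$, accept in case (i) and reject in case (ii).
>
> (i) A set of at least $(1-\varepsilon)n$ agents, the *inliers*, is fixed together with a profile in $\mathcal D$ for them. The other agents then receive independent uniformly random preferences.
>
> (ii) The profile is $\varepsilon'$-far.

> **Problem 2 (Arbitrary Outliers vs Arbitrary Profile Test [8]).** The same, except that the other agents in (i) have arbitrary preferences.

For $\varepsilon=0$ the problems coincide, and we call a solution an *exact tester with distance $\varepsilon'$*.

We use one forbidden configuration; see [3] for a full characterization.

**Observation 1.** Suppose two agents rank the same alternative first among some four alternatives, and rank the other three in opposite orders. Then no single peaked profile contains both.

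Indeed, on any axis two of the three lie on the same side of the first alternative, and both agents must prefer the nearer one.

### 2.1 Sampling Model and Sample Complexity

A tester draws agents uniformly with replacement, and may ask any drawn agent to compare two alternatives. Its *sample complexity* is the worst-case number of comparisons. We also count the agents drawn. Testers must work for every $n$ and are not told $n$. The notation $\tilde O$ hides powers of $\log m$.

## 3 Results

We first construct an exact tester and then make it tolerate random outliers. The matching lower bounds and the case of arbitrary outliers follow.

### 3.1 No Outliers

Fix a *reference agent* $u$, and name the alternatives so that $u$ ranks them $0\succ1\succ\dots\succ m-1$. The axes that serve $u$ are built by starting from $0$ and appending $1,2,\dots$ at the left or right end.

Call $k\in[1,m-2]$ a *cut*. The *code* $x$ of such an axis has $x_k=1$ if $k$ and $k+1$ are on different sides of $0$, and $x_k=0$ otherwise. Every binary vector is a code, and it determines its axis up to reversal. An agent $v$ is *compatible* if some axis serves both $u$ and $v$.

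Let $I\subseteq[1,m-1]$ be an interval containing $k$ and $k+1$.

- Agent $v$ *crosses $k$ in $I$* if $b\succ_va$ for some $a,b\in I\cup\{0\}$ with $a\le k<b$.
- For $i\in I$, let $r_i=1$ if $v$ ranks $i$ last in $\{0\}\cup\{j\in I:j\le i\}$, and let $r_i=0$ otherwise.
- If $v$ crosses $k$ in $I$, its *demand* at $k$ in $I$ is $r_k\oplus r_{k+1}$.

When no interval is named, we mean $I=[1,m-1]$.

**Lemma 1.**

(a) If an axis with code $x$ serves $u$ and $v$, then every demand of $v$ at $k$, in any interval, equals $x_k$.

(b) A compatible agent is served by every axis whose code agrees with all its demands.

(c) The crossings and demands of an agent in $I$ can be found with $3|I|$ comparisons. Compatibility can be decided with $O(m)$ comparisons.

*Proof.* (a) Restrict the axis to $I\cup\{0\}$. The set $B=\{0\}\cup\{j\in I:j\le k\}$ is contiguous, has at least two elements, and has $k$ at one end. The element $a$ of $B$ that $v$ ranks last is also at an end, say the left one. Thus $r_k=1$ exactly when $k$ is to the left of $0$.

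Every alternative to the left of $B$ is worse than $a$ for $v$, since otherwise $a$ would be a valley. As $v$ crosses $k$, some $b>k$ is better than $a$, so $b$ lies to the right of $B$. If $k+1$ is also on the right, it equals $b$ or lies between $a$ and $b$, and so it is better than $a$. Hence $r_{k+1}=1$ exactly when $k+1$ is to the left of $0$. This gives $x_k=r_k\oplus r_{k+1}$.

(b) Take an axis serving $u$ and $v$. By (a), its code agrees with the demands of $v$. If $v$ does not cross $k$, then $\{0,\dots,k\}$ is a top segment for both agents. Reversing this stretch of the axis keeps all their top segments contiguous and changes only $x_k$. Such reversals reach every code that agrees with the demands.

(c) One scan finds the worst element of each initial part of $I\cup\{0\}$, and another finds the best element of each final part. One more comparison per cut decides crossing. To decide compatibility, extend the demands to any code and compare all neighbouring pairs on its axis. By (b), the agent is compatible exactly when this reveals no valley. ∎

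Two agents *clash in $I$* if they make different demands at some cut in $I$. By Lemma 1(a), a clash proves that the profile is not single peaked. Two compatible agents *conflict* if they clash in $[1,m-1]$. By Lemma 1(b), compatible agents without conflicts form a single peaked profile.

Let $\mathcal I$ consist of the non-singleton intervals obtained by recursively halving $[1,m-1]$, including $[1,m-1]$ itself. There are fewer than $m$ of them, and their total length is $O(m\log m)$.

**Lemma 2.** Suppose the profile is $\varepsilon$-far and fewer than $\varepsilon n/2$ agents are incompatible. Then there are pairwise disjoint sets of agents $S_I$ and numbers $q_I\ge0$, for $I\in\mathcal I$, such that:

- $\sum_Iq_I\ge\varepsilon/8$;
- at least $q_In/2$ agents of $S_I$, called *heavy*, each clash in $I$ with at least $q_In/2$ agents of $S_I$.

*Proof.* Take a maximal family of disjoint conflicting pairs. Deleting these pairs and the incompatible agents leaves a single peaked profile. So there are at least $\varepsilon n/4$ pairs.

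For each pair, choose a cut $k$ at which its demands differ. Let $I\in\mathcal I$ be the smallest interval in which both agents cross $k$. Applying Lemma 1(a) to each agent separately shows that their demands at $k$ in $I$ also differ. Let $c$ be the cut between the two halves of $I$.

We claim that one of the two agents crosses, in $I$, every cut between $k$ and $c$ inclusive. This is clear if $k=c$. Otherwise $k$ and $k+1$ lie in one half $I'$, and by minimality one of the agents does not cross $k$ in $I'$. The alternatives $a,b$ witnessing its crossing in $I$ then include an element of the other half. They witness all the claimed crossings.

Classify the pairs by $I$ and by whether $k\le c$. For each $I$ keep the larger of its two classes. If that class has $h$ pairs, put $q_I=h/n$ and let $S_I$ be its set of agents. Then $\sum q_I\ge\varepsilon/8$.

List the class as $(v_1,w_1),\dots,(v_h,w_h)$, with cuts $k_1,\dots,k_h$ in non-increasing order of distance from $c$, where $v_i$ is the agent supplied by the claim. For $j\ge i$, agent $v_i$ makes a demand at $k_j$ in $I$. The demands of $v_j$ and $w_j$ there differ, so $v_i$ clashes with one of them. Thus each of $v_1,\dots,v_{\lceil h/2\rceil}$ clashes with at least $h/2$ agents of $S_I$. ∎

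The tester does not know the numbers $q_I$, so it gives each interval a random budget.

> **Algorithm 1: one round of the exact tester**
>
> **Input:** oracle access to a profile, a distance $\varepsilon$, and $s\in[1,\sqrt m]$.
>
> 1. Draw a reference agent and sort its preference.
> 2. Draw $\lceil2/\varepsilon\rceil$ agents. Reject if one is incompatible.
> 3. Put $N=16m/(\varepsilon s)$ and $K=16s/\varepsilon\le N$. Draw an agent at each point of a rate-one Poisson process on $[0,N]$.
> 4. For each $I\in\mathcal I$, choose an independent uniform $U_I\in(0,1]$ and put $T_I=\min\{N,K/U_I\}$. Find the demands in $I$ of the agents who arrived by time $T_I$. Reject if two of them clash.
> 5. Otherwise accept.

**Theorem 1.** For $0<\varepsilon<1$, $0<\delta<1/2$, and $1\le s\le\sqrt m$, there is an exact tester with distance $\varepsilon$ that uses
$$O\Big(\frac m{s\varepsilon}\log\frac1\delta\Big)\text{ agents and }O\Big(\frac{sm\log^2m}{\varepsilon}\log\frac1\delta\Big)\text{ comparisons.}$$
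It rejects only if the drawn agents are not single peaked.

*Proof.* We have $\mathbb E[T_I]=K(1+\ln(N/K))=O(K\log m)$. By Lemma 1(c), one round uses $O(N)$ agents and $O(Km\log^2m)$ comparisons in expectation.

**Case I: the profile is single peaked.** Every rejection exhibits drawn agents that are not single peaked, so the round accepts.

**Case II: the profile is $\varepsilon$-far.** Fix the reference agent. If at least $\varepsilon n/2$ agents are incompatible, Step 2 rejects with probability at least $1-1/e$.

Otherwise apply Lemma 2. Consider only the intervals with $q_I\ge\varepsilon/(16m)$. Their $q_I$ sum to at least $\varepsilon/16$. For such an interval let $t=\min\{N,1/q_I\}$, and let $E_I$ be the event that:

- $T_I\ge t$;
- a heavy agent of $S_I$ arrives during $[0,t/2]$;
- an agent of $S_I$ that clashes in $I$ with the first such heavy agent arrives during $(t/2,t]$.

Since $1-e^{-y/4}\ge y/5$ on $[0,1]$,
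$$\Pr[E_I]\ge\min\Big\{1,\frac Kt\Big\}\frac{(tq_I)^2}{25}\ge\frac{\min\{1,Kq_I,KNq_I^2\}}{25}\ge\frac{\min\{1,16q_I/\varepsilon\}}{25}.$$
These probabilities sum to at least $1/25$. The sets $S_I$ are disjoint, so their arrival processes are independent, and so are the events $E_I$. The round therefore rejects with probability at least $1-e^{-1/25}>1/26$.

Stop a round and accept if either resource exceeds 200 times the bound on its expectation. A far profile is still rejected with probability at least $1/26-1/100>1/40$. Run $\lceil40\ln(1/\delta)\rceil$ rounds, and reject if any round rejects. ∎

Taking $s=\sqrt m$ gives a purely combinatorial statement.

**Corollary 1.** A random sample of $O(\sqrt m\,\varepsilon^{-1}\log(1/\delta))$ preferences from an $\varepsilon$-far profile fails to be single peaked with probability at least $1-\delta$.

### 3.2 Random Outliers

In this subsection, hidden constants may depend on $\varepsilon,\varepsilon',\delta$, and the domain. Put $\beta=1-\varepsilon$ and $\Delta=\varepsilon'-\varepsilon<\beta$.

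Fix $g$ disjoint groups of $m_0$ alternatives, where $m_0$ is a constant. A *filter* forbids one order on each group, and an agent *passes* if it avoids all the forbidden orders. Checking an agent takes $O(g)$ comparisons. A uniformly random preference passes with probability $(1-1/m_0!)^g$.

**Lemma 3.** Suppose $\mathcal D$ has an exact tester with distance $\Delta/2$ and constant error $\gamma$ that uses $N$ agents and $Q$ comparisons. For every filter there is a procedure that uses $O(N)$ agents and $Q+O(Ng)$ comparisons and behaves as follows.

(a) It accepts an $\varepsilon'$-far profile with probability at most $2\gamma$.

(b) It rejects with probability at most $4\gamma$ if at least $(\beta-\Delta/4)n$ agents pass and their profile has preference-distance at most $\beta\gamma n/(2N)$.

*Proof.* Estimate the passing fraction to within $\Delta/8$, with error probability $\gamma$. Reject if the estimate is below $\beta-3\Delta/8$. Otherwise run the exact tester on the passing agents, by discarding draws that fail the filter. Reject if this needs more than $2N/(\beta\gamma)$ draws.

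(a) If the passing fraction is below $\beta-\Delta/2$, an accurate estimate causes rejection. Otherwise at most $(\varepsilon+\Delta/2)n$ agents fail, so the passing agents form a $\Delta/2$-far profile.

(b) The passing fraction is at least $\beta/2$. Fix a smallest set of passing agents whose deletion puts the others in $\mathcal D$. Rejection requires an inaccurate estimate, too many draws, a draw from this set, or an error of the exact tester on the others. Each has probability at most $\gamma$. ∎

**Theorem 2.** For all fixed $0\le\varepsilon<\varepsilon'<1$ and $0<\delta<1/2$, and every $1\le s\le\sqrt m$, Problem 1 for the single peaked domain can be solved with $O(m/s)$ agents and $O(sm\log^2m)$ comparisons.

*Proof.* Let $R=\lceil\beta^{-1}\ln(2/\delta)\rceil$ and $\gamma=\delta/(10R)$. Use the tester of Theorem 1 in Lemma 3, so that $N=O(m/s)$. Take $m_0=4$ and $g=O(\log m)$ with $(23/24)^g\le\beta\gamma^2/(2N)$. If $4g>m$, then $m$ is bounded and the baseline tester suffices.

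Draw $R$ agents. Each defines a filter: in each group, forbid the order obtained from the agent's own by reversing its last three alternatives. Run Lemma 3 for each filter, and accept if some run accepts.

**Case I: the outliers are random.** With probability at least $1-\delta/2$ an inlier is drawn. Consider the filter of the first one. All inliers pass it, by Observation 1. It is independent of the outliers' preferences, so by Markov's inequality more than $\beta\gamma n/(2N)$ outliers pass with probability at most $\gamma$. The total error is at most $\delta/2+5\gamma\le\delta$.

**Case II: the profile is $\varepsilon'$-far.** The error is at most $2R\gamma\le\delta$. ∎

For other domains we can learn the filter. As in [8], the point is that some order is missing on every sufficiently large group.

**Theorem 3.** Let $\mathcal D$ be normal, with $\mathrm{con}_{\mathcal D}(m_0)<1$ for some $m_0$. Suppose it has an exact tester with distance $\Delta/2$ and error $\delta/6$ that uses $N\ge2$ agents and $Q$ comparisons. There is a constant $C$ such that, for $m\ge C\log N$ and $n\ge CN\log N$, Problem 1 can be solved with $O(N)$ agents and $Q+O(N\log N)$ comparisons.

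*Proof.* Put $\gamma=\delta/6$ and $\xi=\beta\gamma/(4N)$. Choose $g=O(\log N)$ with $(1-1/m_0!)^g\le\xi$. There are $(m_0!)^g$ filters. Hence $O(g)$ agents suffice to estimate all their passing fractions to within $\Delta/8$, with error probability $\gamma$. Run Lemma 3 on the filter with the largest estimate. Part (a) handles far profiles.

In case (i), normality implies that the inliers miss some order on each group, so some filter passes them all. If the estimates are accurate, the chosen filter therefore passes at least $(\beta-\Delta/4)n$ agents. By the Chernoff and union bounds, the probability that any filter passes more than $2\xi n$ outliers is at most $(m_0!)^ge^{-\xi n/3}\le\gamma$. Part (b) now gives total error at most $6\gamma$. ∎

### 3.3 The Trade-off between Agents and Comparisons

Our lower bounds encode words as preferences. Let $M=\lfloor(m-1)/3\rfloor$. The preference encoding $w\in\{+,-,*\}^M$ ranks an alternative $0$ first. It then ranks triples $\{a_k,b_k,c_k\}$ for $k=1,\dots,M$, followed by any leftover alternatives in a fixed order. Within triple $k$, from best to worst, the order is
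$$a_kb_kc_k\ \text{ if }w_k=*,\qquad a_kc_kb_k\ \text{ if }w_k=+,\qquad b_kc_ka_k\ \text{ if }w_k=-.$$
A word *agrees* with $z\in\{+,-\}^M$ if $w_k\in\{z_k,*\}$ for all $k$.

**Lemma 4.** A set of words encodes a single peaked profile if and only if all of them agree with one $z$.

*Proof.* Opposite signs in one position are excluded by Observation 1.

Conversely, build an axis outwards from $0$, one triple at a time. If $z_k=+$, append $a_k$ and then $b_k$ on the left, and $c_k$ on the right. If $z_k=-$, append $b_k$ and then $c_k$ on the left, and $a_k$ on the right. Append the leftovers last, in order. Every agreeing preference decreases outwards on both sides of $0$. ∎

View the drawn words as the rows of a matrix. A comparison depends on at most one entry, so it suffices to consider algorithms that read entries, none of them twice.

Every distribution on words with rational probabilities is realized by arbitrarily large profiles. If the agents are named in random order, the draws become independent samples from that distribution as $n\to\infty$, and the names carry no information. We therefore describe hard instances by distributions.

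**Theorem 4.** Let $0<\varepsilon<1$ and $\lambda=\ln\frac1{1-\varepsilon}$, and let $m$ be large. An exact tester with distance $\varepsilon$ and error $1/3$ that uses $N$ agents and $Q$ comparisons satisfies
$$N=\Omega(\sqrt m/\lambda),\qquad Q=\Omega(m/\lambda),\qquad NQ=\Omega(m^2/\lambda^2).$$

*Proof.* Choose a rational $p\in[2\lambda/M,3\lambda/M]$. Each entry is independently a sign with probability $p$, and is $*$ otherwise.

In the first experiment, all signs in column $k$ equal $z_k$, where $z$ is uniformly random. This profile is single peaked. In the second, all signs are independent and fair. Any $z$ then agrees with a fraction $(1-p/2)^M\le1-\varepsilon$ of the words, so the profile is $\varepsilon$-far.

The experiments can be coupled until the tester has seen two signs in one column. This event must therefore have probability at least $1/3$. We bound it in three ways.

- Some column of the $N$ rows contains two signs with probability at most $MN^2p^2$.
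- The tester sees any sign with probability at most $Qp$.
- Given the past, each query reveals a sign with probability $p$. Some still unread entry of that column is then a sign with probability at most $Np$. This gives the bound $QNp^2$. ∎

Problem 1 allows zero outliers, so these bounds apply to it, with $\varepsilon'$ in place of $\varepsilon$. They also show that the factor $\sqrt m/\varepsilon$ in Corollary 1 is tight for $\varepsilon\le1/2$.

### 3.4 Arbitrary Outliers

Arbitrary outliers can conceal conflicts among the other agents. In the next construction they put many plus signs into certain columns. The tester must decide whether a few of the plus signs there come from ordinary agents.

**Theorem 5.** For all fixed $0<\varepsilon<\varepsilon'<1$, solving Problem 2 for the single peaked domain with error $1/3$ requires $\Omega(m^{5/4})$ comparisons.

*Proof.* Fix a rational $\sigma\in(0,1/4]$ with $2\sigma\le\varepsilon$, and an integer $\lambda\ge\frac2\sigma\ln\frac1{1-\varepsilon'}$. Put
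$$D=\lceil M^{1/4}\rceil,\qquad p=D/M,\qquad\rho=\lambda/M,\qquad\theta=\lambda/D.$$
Assume $M$ is large, so that $\theta\le\sigma/2$ and $p+\rho\le1$.

**The instances.** Colour each column red with probability $\sigma$ and each row red with probability $2\sigma$, independently. The others are blue. Column colours are fixed with the instance, while a row's colour is drawn with the row. Let $\pi$ be the product distribution of a row colour and a column colour. For $t\in\{0,\theta\}$, let $\nu_t$ be the following distribution, which has the same marginals as $\pi$.

| | red column | blue column |
|---|---|---|
| red row | $\sigma-t$ | $\sigma+t$ |
| blue row | $t$ | $1-2\sigma-t$ |

Define $A_t=\sigma\nu_t/\pi$ entrywise. Each row colour has probability at least $2\sigma$, so $A_t\le1/2$.

Independently of everything else, each entry is a *link* with probability $p$, a *peek* with probability $\rho$, and *blank* otherwise. In *world $t$*:

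- a link holds $+$ with the probability that $A_t$ assigns to its two colours, and holds $*$ otherwise;
- a peek holds $-$ if its column is red, and $*$ otherwise;
- a blank holds $*$.

**Case I: world $0$.** Delete the red rows, a fraction $2\sigma\le\varepsilon$. No red column then contains $+$, and no blue column contains $-$. The remaining profile is single peaked.

**Case II: world $\theta$.** With probability $1-o(1)$ there are at least $\sigma M/2$ red columns. Given either row colour, the entries in these columns are independent. Each holds $-$ with probability $\rho$ and $+$ with probability at least $p\theta=\rho$. So any $z$ agrees with at most a fraction $(1-\rho)^{\sigma M/2}\le1-\varepsilon'$ of the words, and the profile is $\varepsilon'$-far.

It remains to show that $Q=cM^{5/4}$ queries cannot distinguish the worlds when $c$ is a small constant. We even tell the tester whether each queried entry is a link, a peek, or a blank.

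**Exposing the colours.** Call rows and columns *vertices*. Blanks are independent of all colours, so we may colour a vertex only when a link or peek first needs it. At a peek in an uncoloured column, colour the column from its prior. At a link with both ends uncoloured, first colour the row from its prior. Vertices coloured in these two ways are *roots*.

Consider a link with exactly one coloured end, the *parent*. Because $\nu_t$ and $\pi$ have equal marginals, the link holds $+$ with probability $\sigma$, whatever the world and the parent's colour. Given the symbol, the other end, the *child*, is coloured from a conditional distribution given the parent. The joint distribution used is $\nu_t$ for $+$, and
$$\bar\nu_t=\frac{\pi-\sigma\nu_t}{1-\sigma}\ge\frac\pi2$$
for $*$. The parent-child links form a forest. Call a link *closing* if both its ends were coloured before it was queried.

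We need two facts about these distributions.

1. Entrywise, $\nu_\theta\ge(1-\theta/\sigma)\nu_0$ and $\bar\nu_\theta\ge(1-\theta/\sigma)\bar\nu_0$. The first is immediate. For the second, only the off-diagonal entries of $\pi-\sigma\nu_t$ decrease. They lose $\sigma\theta$ from a value of at least $\sigma/4$, and $4\theta\le\theta/\sigma$.
2. In world $\theta$, each colour of the child has conditional probability at least $\sigma/2$, except when the outcome would be a $+$ link between a blue row and a red column.

**The coupling.** Run the tester in world $0$. Along the same forest, give each vertex a second colour, for world $\theta$. Roots get equal colours. Suppose a child has conditional distributions $P_0$ and $P_\theta$ in the two worlds and has colour $y$ in world $0$. It keeps $y$ with probability $\min\{1,P_\theta(y)/P_0(y)\}$ and otherwise gets the other colour, using fresh randomness. Its second colour then has law $P_\theta$.

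Use the same entry types, and the same symbols on forest links, in both worlds. For each closing link, use a common uniform variable to decide its symbol. Until an answer differs, this simulates both worlds correctly.

Condition on the whole run in world $0$, including its colours. Let $d(v)$ be the probability that the two colours of $v$ differ. By Fact 1,
$$d(\text{child})\le\theta/\sigma+d(\text{parent}).$$
By Fact 2, the last term can be multiplied by $1-\sigma/2$, with two exceptions. In terms of world $0$, these are a $+$ link from a red parent row to a red child column, and a $+$ link from a blue parent column to a blue child row.

An exceptional step ends at a red column or a blue row, and no exceptional step starts at either. So two exceptional steps cannot be consecutive, and every vertex satisfies
$$d(v)\le\frac\theta\sigma\sum_{j\ge0}(1-\sigma/2)^{\lfloor j/2\rfloor}=\frac{4\theta}{\sigma^2}.$$

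**Counting the failures.** Answers can differ only at a peek or a closing link. This requires either an end whose two colours differ, or a uniform variable falling between $A_0$ and $A_\theta$, which differ by $O(\theta)$. So the failure probability is $O(\theta)$ times the expected number of peeks and closing links in world $0$.

The expected number of peeks is at most $Q\rho$. The total number $H$ of links and peeks is dominated by $\mathrm{Bin}(Q,2p)$. At most $H$ rows and $H$ columns are ever coloured, so at most $H^2$ queries have two coloured ends. Each such query is a link with probability $p$. The expected number of closing links is therefore at most $p\,\mathbb E[H^2]\le4Q^2p^3+2Qp^2$.

The coupling thus fails with probability
$$O\big(\theta(Q\rho+Q^2p^3+Qp^2)\big)=O(c+c^2)+o(1).$$
For small $c$ this is below $1/4$. A tester with error $1/3$ would need it to be at least $1/3-o(1)$. ∎

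For a wide gap we can still beat the quadratic baseline. We use the following result of Behnezhad [4]. Fix $\eta>0$, and suppose we have adjacency list access to an $N$-vertex graph with average degree $\bar d$ and vertex cover number $\tau$. Then, with probability $1-o(1)$, one can compute a number in $[\tau,2\tau+\eta N]$ using $(\bar d+1)\,\mathrm{polylog}\,N$ queries.

**Theorem 6.** For fixed $\varepsilon,\varepsilon',\delta$ with $\varepsilon'>2\varepsilon$, Problem 2 for the single peaked domain can be solved with $\tilde O(m^{11/6})$ comparisons.

*Proof.* We may assume $m$ is large. Put
$$\eta=\frac{\varepsilon'-2\varepsilon}{10},\qquad L=\lceil m^{1/6}\rceil,\qquad T=\Big\lceil\frac{8m}{\eta L}\Big\rceil,\qquad N=\Big\lceil\frac m{\eta^2}\Big\rceil.$$
We describe one trial. It starts by drawing and sorting a reference agent. The *blocks* are the intervals $[1,L+1],[L+1,2L+1],\dots$, the last one ending at $m-1$. Each cut belongs to one block.

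**Step 1: fixing part of the code.** Initially all cuts are *open*. An agent is *alive* if it is compatible and its demands agree with the values of the closed cuts; otherwise it is *dead*. Draw $T$ agents in turn. Whenever the drawn agent is alive, close every cut it crosses with the value it demands. This costs $O(m^2/L)$ comparisons.

An alive agent is *deep* if it crosses all the cuts from one end of some block up to and including an open cut of that block. If an alive agent that is not deep crosses an open cut, then it crosses that cut in its block. Otherwise the witnessing pair would reach past an end of the block and make the agent deep.

Consider a set of agents that only shrinks during Step 1, and that loses at least half its members in expectation whenever a random member is drawn. By Jensen's inequality, its expected fraction $y_t$ after $t$ draws satisfies $y_{t+1}\le y_t-y_t^2/2$. Hence $y_T\le2/T$. We apply this to three kinds of sets.

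- The alive agents crossing a given cut, as long as that cut is open. Drawing a member empties the set.
- The agents that are deep at a given end of a given block. Drawing a member removes all members whose run of crossed cuts is no longer than its own.
- The alive agents conflicting with a given agent, as long as that agent is alive. Drawing a member empties the set.

It follows that a fresh agent crosses at most $2m/T\le\eta L/4$ open cuts in expectation, counting zero if it is dead. It is deep with probability at most $8m/(LT)\le\eta$. Two fresh agents are alive and in conflict with probability at most $2/T$.

Moreover, a set of the first kind ends with fraction above $y$ with probability at most $(1-y)^T$. So with probability $1-o(1)$, all these sets have fraction at most $2\ln m/T$.

**Step 2: a sparse conflict graph.** Draw a sample of $N$ agents. By the Chernoff bound, with probability $1-o(1)$ each open cut is crossed by $O(L\log m)$ alive agents of the sample.

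An agent is *active* in a block if it crosses an open cut in that block. This takes $O(L)$ comparisons to check. Check each pair of a sampled agent and a block independently with probability $1/L$, at expected cost $O(m^2/L)$. An agent that is never found active is a *survivor*. With probability $1-o(1)$, every survivor is active in at most $3L\ln N$ blocks.

Call a block *crowded* if more than $L^3\ln^3m$ survivors are active in it. There are then $O(N/(L^2\log^2m))$ crowded blocks. Each has $O(L^2\log m)$ alive active agents, so only $o(N)$ alive agents are active in a crowded block.

A sampled agent is *retained* if it is an alive survivor, is not deep, crosses at most $L$ open cuts, and is active in no crowded block. The expected fraction of agents that are alive but not retained is at most $\eta/4+\eta+\eta/4+o(1)\le2\eta$.

Let $G$ be the graph on the sample that joins conflicting retained agents. Its expected average degree is at most $2N/T=O(L)$. Let $\tau$ be its vertex cover number, and let $n_0$ be the number of sampled agents that are not retained.

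**Step 3: querying the graph.** Retention can be decided with $O(mL^2)$ comparisons. First find the agent's demands and decide its compatibility. If it is still a candidate, scan the whole sample on its at most $L$ active blocks.

Every neighbour of a retained agent $v$ shares an active block with $v$, since they conflict at an open cut and neither is deep. Scanning these blocks finds $\tilde O(L^4)$ survivors, and we examine each with $O(m)$ comparisons. At most $O(L^2\log m)$ of them are alive and conflict with $v$, and we decide retention for those. A whole adjacency list therefore costs $\tilde O(mL^4)$.

Estimate $n_0$ by sampling and $\tau$ by Behnezhad's algorithm. With probability $1-o(1)$, we obtain $Z$ with
$$\frac{n_0+\tau}N\le Z\le\frac{n_0+2\tau}N+\eta.$$
The trial accepts if $Z\le2\varepsilon+5\eta$. It rejects otherwise, or if it exceeds a budget of $\tilde O(m^2/L+mL^5)=\tilde O(m^{11/6})$ comparisons. By Markov's inequality, the budget can be chosen so that, for every reference agent, it is exceeded with probability at most $\eta$.

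**Case I: there are at most $\varepsilon n$ outliers.** The reference agent is an inlier with probability at least $1/2$. Assume it is. Then all inliers are compatible, and no two of them conflict.

Before a draw of Step 1, let $e$ count the conflicts between alive inliers and alive outliers. In expectation, the draw kills exactly $e/n$ inliers and at least $e/n$ outliers. So the expected number of dead agents is at most twice the expected number of dead outliers. The alive outliers cover all edges of $G$. Hence
$$\mathbb E[(n_0+2\tau)/N]\le2\varepsilon+2\eta.$$
By Markov's inequality, $(n_0+2\tau)/N\le2\varepsilon+4\eta$ with probability at least $2\eta$. Allowing for the budget and the choice of reference agent, the trial accepts with probability at least $\eta/2-o(1)$.

**Case II: the profile is $\varepsilon'$-far.** By Hoeffding's inequality and a union bound over the $2^{m-2}$ codes, with probability $1-o(1)$ each code fails to serve at least $(\varepsilon'-\eta)N$ sampled agents. Some code serves all retained agents outside a minimum vertex cover. Thus $Z\ge\varepsilon'-\eta>2\varepsilon+5\eta$ with probability $1-o(1)$.

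Run a sufficiently large constant number of trials, and accept if any trial accepts. ∎

## 4 Discussion

Against an arbitrary far profile, the assumption made about outliers changes the sample complexity of testing single peakedness by a polynomial factor. Random outliers can be screened out on logarithmically many alternatives, and nearly linearly many comparisons then suffice. Arbitrary outliers force a superlinear cost for every constant gap.

Our bounds are asymptotic, and we have not optimized or measured their constants. Two gaps remain: a factor of $\log^2m$ for random outliers, and the exponent for arbitrary outliers, which we place only between $5/4$ and $11/6$ when $\varepsilon'>2\varepsilon$. For other domains, such as the single crossing domain, Theorem 3 reduces the case of random outliers to finding a good exact tester.
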